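# Neural GTD Minimizes the Bellman Error at the Optimal Rate without Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study off-policy gradient temporal difference (GTD) learning with a primal and a dual 2-layer ReLU neural network (NN). Existing guarantees for this method bound the excess mean squared Bellman error (MSBE) only up to an error floor, which measures how well a bounded dual NN represents the TD error. We remove the floor by running the dual NN without projection and with a constant step size. The excess MSBE then tends to zero for every Markov decision process with bounded rewards and importance ratios, provided the state encoding is injective and has a bias coordinate. If the transition operator preserves the neural tangent space, the rate after $n$ samples is $\tilde{\mathcal O}(n^{-1/2})$ for arbitrary bounded rewards. More generally, we determine the dimension-free minimax rate, up to logarithms, on a two-parameter family of problem classes and show that this single-loop algorithm attains it.

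## 1 Introduction

Off-policy evaluation asks for the value function of a target policy when the data come from another policy. A standard criterion is the mean squared Bellman error (MSBE). Its gradient is a product of two conditional expectations, so one transition does not give an unbiased estimate [Baird, 1995]. Gradient temporal difference (GTD) methods [Sutton et al., 2009] learn one of the two factors with an auxiliary, or dual, model.

Wai et al. [2020] analyzed GTD when both models are 2-layer ReLU NNs of width $m$, constrained to a ball around their initialization. For a fixed positive regularization parameter and under an anti-concentration condition on the states, their Corollary 3.1 bounds the excess MSBE after $n$ i.i.d. samples by

$$\tilde{\mathcal O}(n^{-1/4})+\mathcal O(m^{-1/8}+\mathsf c_{\mathsf{nn}}).\tag{1}$$

Here $\mathsf c_{\mathsf{nn}}$ is the worst-case error of representing an expected TD error by an NN in the ball. The condition $\mathsf c_{\mathsf{nn}}=0$ is a form of *Bellman completeness*. It restricts both the dynamics and the rewards, and when it fails, (1) need not tend to zero as $n,m\to\infty$.

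This paper shows that the dual NN does not have to learn the TD error. It is enough that its errors cancel over time in the directions that move the primal NN. Our contributions are as follows.

- We bound the excess MSBE of a two-timescale neural GTD algorithm without completeness, anti-concentration or regularization. The bound has no floor: with a suitable state encoding, it tends to zero for every problem with bounded rewards and importance ratios.
- We obtain the rate $\tilde{\mathcal O}(n^{-\min\{1,p+q\}/2})$, where $0\le q\le p\le1$ are approximation exponents of the dynamics ($p$) and of the optimal TD error ($q$). Completeness corresponds to $p=q=1$. The root-$n$ rate already holds when $p+q\ge1$, which includes arbitrary bounded rewards when $p=1$.
- We prove a lower bound for all algorithms that matches this rate up to logarithms for every such $(p,q)$.

In the setting of (1), the same theorem gives $\tilde{\mathcal O}(n^{-1/2}+m^{-1/7})+\mathcal O(\mathsf c_{\mathsf{nn}})$.

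**Related Works** Besides Wai et al. [2020], the closest result is Theorem 4.1 of Liao et al. [2020]. It gives $\tilde{\mathcal O}(n^{-1/2}+m^{-1/4})$ for an average of the NNs produced by descent-ascent on conditional moment equations. It assumes anti-concentration and completeness, and without the latter an approximation term returns. Under those two assumptions their width exponent is better than ours. Our improvement concerns the floor and the problems on which the root-$n$ rate is attainable. A sufficiently rich auxiliary class is also required by Antos et al. [2008], Dai et al. [2018] and Ruszczyński and Yang [2024].

Analyses of neural TD [Cai et al., 2019, Ke et al., 2024] concern a projected fixed point. Other works avoid completeness by changing the loss [Feng et al., 2019] or by fitting a smooth transition density [Cheng et al., 2026]. We keep the MSBE and use one gradient step per sample.

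Several of our tools come from elsewhere. Undersmoothing and remainders that are products of two approximation errors are familiar in semiparametric estimation; see Newey and Robins [2018], where an analogous threshold on a sum of exponents appears. We linearize the NNs as Cai et al. [2019] do, and split the dual iterate into signal and noise as in Bach and Moulines [2013]. Comparing an iterate with earlier iterates is a device of Shamir and Zhang [2013]. The lower bound uses moment matching in the style of Wu and Yang [2016], which has been applied to unknown covariate distributions by Zeng et al. [2024] and Aronow and Lopatto [2026]. It quantifies the non-learnability of the Bellman error discussed by Sutton and Barto [2018, §11.6].

## 2 Markov Decision Process

Let $(\mathsf S,\mathsf A,\mathrm P^a,\mathrm R,\gamma)$ be a Markov decision process (MDP) with $\gamma\in(0,1)$, target policy $\pi$ and behavior policy $\Pi$. The policies induce state transition operators $\mathrm P^\pi$ and $\mathrm P^\Pi$. We write $\mu$ for the stationary distribution of $\mathrm P^\Pi$ and $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. Set $\mathrm r(s)=\mathbb E_{a\sim\pi(\cdot|s)}\mathrm R(s,a)$ and $\mathrm T=I-\gamma\mathrm P^\pi$, so that the value function solves $\mathrm TV=\mathrm r$.

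### 2.1 Off-policy Evaluation with Two Timescales

States are encoded by unit vectors $x_s\in\mathbb R^d$. For $\theta=(\theta^{(1)},\dots,\theta^{(m)})\in\mathbb R^{md}$, define

$$f(s,\theta)=\frac1{\sqrt m}\sum_{r=1}^mb_r\max\{0,\langle\theta^{(r)},x_s\rangle\},\qquad \nabla f(s,\theta)=\frac1{\sqrt m}\Big(b_r\mathbb 1\{\langle\theta^{(r)},x_s\rangle>0\}x_s\Big)_{r\le m}.$$

We use two assumptions, both also needed for (1).

**H1.** *The signs $b_r\sim\mathcal U\{-1,1\}$ and vectors $\theta_0^{(r)}\sim\mathcal N(0,I_d/d)$ are mutually independent and independent of the data. They are collected in $\Xi_0$.*

**H2.** *The ratio $\rho(a|s)=\pi(a|s)/\Pi(a|s)$ exists and is at most $\bar\rho$, and $|\mathrm R|\le\bar r$.*

Fix $B\ge1$ and $\upsilon\in[0,1]$, and let $S_B=\{\theta:\|\theta-\theta_0\|\le B\}$. With the expected TD error $\bar\delta(\cdot,\theta)=\mathrm Tf(\cdot,\theta)-\mathrm r$, the problem of Wai et al. [2020] is

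$$\min_{\theta\in S_B}J(\theta):=\tfrac12\|\bar\delta(\cdot,\theta)\|_\mu^2+\tfrac\upsilon2\|f(\cdot,\theta)\|_\mu^2.\tag{2}$$

The *excess MSBE* of a random $\theta\in S_B$ is $\operatorname{Exc}(\theta)=\mathbb E[J(\theta)-\min_{S_B}J]$, where the expectation includes $\Xi_0$.

---

**Algorithm 1** Two-timescale neural GTD

1. **Input:** step sizes $\alpha,\beta$ and sample size $n$. Draw $\Xi_0$ and set $w_0=\theta_0$.
2. For $k=0,\dots,n-1$, draw a fresh sample $s_k\sim\mu$, $a_k\sim\Pi(\cdot|s_k)$, $s_k'\sim\mathrm P^{a_k}(s_k,\cdot)$ and compute

$$\begin{aligned}
\widetilde\delta_k(\theta)&=\rho(a_k|s_k)\{f(s_k,\theta)-\gamma f(s_k',\theta)-\mathrm R(s_k,a_k)\},\\
G_k&=f(s_k,w_k)\nabla\widetilde\delta_k(\theta_k)+\upsilon f(s_k,\theta_k)\nabla f(s_k,\theta_k),\qquad \xi_k=\widetilde\delta_k(\theta_k)-f(s_k,w_k),\\
\theta_{k+1}&=\mathcal P_{S_B}(\theta_k-\alpha G_k),\qquad w_{k+1}=w_k+\beta\xi_k\nabla f(s_k,w_k),
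\end{aligned}$$

   where $\mathcal P_{S_B}$ is the Euclidean projection.

3. **Return** $\theta_{I_n}$, with $I_n$ drawn independently and uniformly from $\{0,\dots,n-1\}$.

---

**Remark 1.** These are the updates of Wai et al. [2020] with two changes: the dual NN has its own step size, and it is not projected. Our main choice is $\beta=1/4$, for which $f(\cdot,w_k)$ in general never approaches $\bar\delta(\cdot,\theta_k)$.

## 3 Global Minimization of the MSBE without Completeness

We state our results in terms of the linearized NN. Put $\ell(s)=\nabla f(s,\theta_0)$ and define operators from $\mathbb R^{md}$ to $L^2(\mu)$ by $(\Phi v)(s)=\langle\ell(s),v\rangle$ and $D=\mathrm T\Phi$. Let

$$\widehat f(\cdot,\theta)=\Phi\theta,\qquad\widehat\delta(\cdot,\theta)=D\theta-\mathrm r.$$

Let $\widehat J$ be (2) with $\widehat f,\widehat\delta$ in place of $f,\bar\delta$, and let $\widehat\theta$ minimize $\widehat J$ on $S_B$. Since $\widehat J$ is a convex quadratic,

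$$\tfrac12\|D(\theta-\widehat\theta)\|_\mu^2\le\widehat J(\theta)-\widehat J(\widehat\theta),\qquad\theta\in S_B.\tag{3}$$

Two approximation errors take the place of $\mathsf c_{\mathsf{nn}}$:

$$\begin{aligned}
\mathsf a(\Gamma)&=\mathbb E_{\mathsf{init}}\Big[\sup_{\|v\|\le1}\ \inf_{\|h\|\le\Gamma}\|Dv-\Phi h\|_\mu^2\Big],\\
\mathsf b(L)&=\mathbb E_{\mathsf{init}}\Big[B^{-2}\min_w\big\{\|\widehat\delta(\cdot,\widehat\theta)-\Phi w\|_\mu^2+\|w-\theta_0\|^2/L\big\}\Big].
\end{aligned}\tag{4}$$

The first does not involve the rewards. The second concerns only the optimal TD error, and it is always bounded by a constant (take $w=\theta_0$). Throughout, $C$ denotes constants depending only on $\bar r$ and $\bar\rho$.

### 3.1 Convergence without an Error Floor

---

**Theorem 3.1.** *Assume H1 and H2. There is $c\in(0,1]$, depending only on $\bar r,\bar\rho$, with the following property. Let $n\ge4$, $\beta\in[1/n,1/4]$, $\alpha>0$ and $\Gamma\ge1$, and set*

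$$L=\beta n,\qquad\kappa=\frac{\alpha\Gamma^2\log^2n}{\beta},\qquad\varepsilon=\Big(\frac{dB^2L}m\Big)^{1/6}.$$

*If $\kappa\le c$, then the output of Algorithm 1 satisfies*

$$\operatorname{Exc}(\theta_{I_n})\le CB^2\Big\{\frac1{\alpha n}+\alpha\log^2n+\mathsf a(\Gamma)+\sqrt{\mathsf a(\Gamma)\mathsf b(L)}+\kappa\,\mathsf b(L)+\Gamma\varepsilon+L\varepsilon^2\Big\}.\tag{5}$$

---

**Discussion of Theorem 3.1.** The radius $\Gamma$ is not an input of the algorithm. It can be taken as large as the separation $\beta/\alpha$ of the timescales permits. Moreover, $\mathsf b(L)$ appears only in products with $\mathsf a(\Gamma)$ or $\kappa$, so (5) can vanish even if no dual NN approximates the TD error.

**Markov Samples.** Suppose that $\sup_s\|(\mathrm P^\Pi)^t(s,\cdot)-\mu\|_{\rm TV}\le K_P\varrho^t$ with $K_P\ge1$ and $\varrho<1$. Along one trajectory, discard $\lceil\log(K_Pn^2)/(1-\varrho)\rceil$ transitions before each update. Given the earlier retained samples, each new one is within $n^{-2}$ of its stationary law in total variation. Hence the retained sequence is within $1/n$ of an i.i.d. sequence. This adds at most $CB^2/n$ to the excess MSBE, because $\mathbb E_{\mathsf{init}}\max_{S_B}J\le CB^2$. All our upper bounds therefore hold on a trajectory of length $\tilde{\mathcal O}(n/(1-\varrho))$.

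### 3.2 Optimal Rates for Minimizing the MSBE

Let $K_\infty=\mathbb E_{\mathsf{init}}[\Phi\Phi^*]$ be the neural tangent kernel operator on $L^2(\mu)$. The neural tangent space $\mathcal H$ is the Hilbert space with unit ball $\{K_\infty^{1/2}g:\|g\|_\mu\le1\}$. For $0\le q\le p\le1$ and $A\ge1$, let $\mathcal M(p,q,A)$ be the class of problems for which, at the given $n$ and $m$,

$$\inf_{\Gamma\ge1}\{\mathsf a(\Gamma)+\Gamma^2/n\}\le An^{-p},\qquad\mathsf b(n)\le An^{-q}.\tag{6}$$

For comparison, assumption H4 of Wai et al. [2020] reads

$$\mathbb E_{\mathsf{init}}\Big[\sup_{\theta\in S_B}\inf_{w\in S_B}\|\bar\delta(\cdot,\theta)-f(\cdot,w)\|_\mu^2\Big]\le\mathsf c_{\mathsf{nn}},\tag{7}$$

when $\theta$ may depend on $\Xi_0$, as it does in their proof.

**Corollary 3.1.** *Assume H1 and H2. In (i)–(iii), let $n\ge4$, $\beta=1/4$ and $m\ge dB^2n^{11/2}$.*

*(i) **Every MDP.** Suppose that $s\mapsto x_s$ identifies $\mathsf S$ with a Borel subset of the hemisphere $\{\|x\|=1,\ x_d>0\}$. With $\alpha=n^{-1/2}$, we have $\operatorname{Exc}(\theta_{I_n})\to0$ as $n\to\infty$.*

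*(ii) **Arbitrary rewards.** Suppose that $\mathrm P^\pi$ maps $\mathcal H$ to itself with norm at most $\Lambda$. With $\alpha^{-1}=(1+\Lambda)\sqrt n\log n$,*

$$\operatorname{Exc}(\theta_{I_n})\le CB^2(1+\Lambda)\,n^{-1/2}\log n.$$

*(iii) **General rates.** Let $\lambda=n^{-\min\{1,p+q\}/2}$ and $\alpha=c/(8An\lambda\log^2n)$. On $\mathcal M(p,q,A)$,*

$$\operatorname{Exc}(\theta_{I_n})\le CAB^2\,n^{-\min\{1,p+q\}/2}\log^2n.$$

*(iv) **Approximate completeness.** Suppose that (7) holds, $n\ge16$ and $m\ge dB^2$. With $L=\min\{\sqrt n,(m/(dB^2))^{1/7}\}$, $\beta=L/n$ and $\alpha=c\beta/\log^2n$,*

$$\operatorname{Exc}(\theta_{I_n})\le CB^2\big\{n^{-1/2}+(dB^2/m)^{1/7}\big\}\log^2n+C\mathsf c_{\mathsf{nn}}.$$

An injective encoding meets the condition in (i) after appending a constant coordinate and normalizing. To contrast (ii) with (7), take $N$ one-hot states, uniform transitions and $\mathrm R\equiv1$. Then $\Lambda=1$. However, NNs in $S_B$ have mean square $\mathcal O(B^2/N)$, so $\mathsf c_{\mathsf{nn}}\ge1-\mathcal O(B/\sqrt N)$ at every width.

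The exponent in (iii) cannot be improved.

---

**Theorem 3.2.** *There are absolute constants $A_0,C_0$ such that the following holds under H1. Fix $\gamma$, $\upsilon$, $B\ge9/(1-\gamma)$ and $0\le q\le p\le1$. There is $c_1>0$ such that, for all large $n$, all $d\ge2n+1$ and all $m\ge C_0\log n$, every estimator $\widetilde\theta\in S_B$ satisfies*

$$\operatorname{Exc}(\widetilde\theta)\ge c_1\,n^{-\min\{1,p+q\}/2}/\log^3n$$

*on some finite MDP in $\mathcal M(p,q,A_0)$ with $\bar r=\bar\rho=1$. The estimator may use $\Xi_0$, the encoding, the policies, and $n$ transitions with their rewards, drawn i.i.d. or from a stationary trajectory.*

---

Thus $p+q\ge1$ is exactly the range in which a dimension-free rate $\tilde{\mathcal O}(n^{-1/2})$ is possible for (2).

## 4 Proof Outline

This section states the four lemmas behind Theorem 3.1. Complete proofs are in the appendices.

**Linearizing an Unprojected NN.** Write $f_0=f(\cdot,\theta_0)=\Phi\theta_0$ and define the following functions of $\Xi_0$:

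$$M=B+\bar r+\|f_0\|_\infty,\qquad B'=9\bar\rho M\sqrt L,\qquad\eta=\sup_{s,\ \|w-\theta_0\|\le B'}\|\nabla f(s,w)-\ell(s)\|.$$

**Lemma 4.1.** *(a) If $\|w-\theta_0\|\le B'$, then $|f(s,w)-\widehat f(s,w)|\le\eta\|w-\theta_0\|$ for all $s$.*

*(b) $\mathbb E_{\mathsf{init}}[M^4]\le CB^4$ and $\mathbb E_{\mathsf{init}}[M^2\eta^2]\le CB^2\varepsilon^2$.*

*(c) If $L\eta^2\le1/8$, then on every sample path $\max_{k\le n}\|w_k-\theta_0\|\le B'$ and $\sum_{k<n}\xi_k^2\le CnM^2$.*

In the remaining lemmas, $\Xi_0$ is fixed and expectations are over the samples. For a random sequence $(e_k)_{0\le k<n}$ in a Hilbert space, extended by zero to $k\in\mathbb Z$, define the norms

$$\|e\|_{\rm av}^2=\frac1n\sum_k\mathbb E\|e_k\|^2,\qquad\|e\|_{\rm win}^2=\sup_{t\ge1}\frac1{nt}\sum_{i\in\mathbb Z}\mathbb E\Big\|\sum_{k=i}^{i+t-1}e_k\Big\|^2.$$

They coincide for martingale differences. In general, the second measures cancellation over time windows.

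**Splitting the Dual Iterate.** Let $\ell_k=\ell(s_k)$ and $\chi_k=\widetilde\delta_k(\theta_k)-\bar\delta(s_k,\theta_k)$. The noise accumulated by the dual NN is

$$z_0=0,\qquad z_{k+1}=z_k+\beta(\chi_k-\langle\ell_k,z_k\rangle)\ell_k.$$

It need not be small, but its effect on the primal gradient cancels.

**Lemma 4.2.** $\|D^*\Phi z\|_{\rm win}\le CM$.

Let $\widehat w$ attain the minimum over $w$ in (4). The rest of the dual iterate is described by

$$v_k=w_k-z_k-\widehat w,\qquad u_k=f(\cdot,w_k)-\Phi z_k-\bar\delta(\cdot,\theta_k),\qquad\omega_k=u_k-\Phi v_k.$$

Also set $\zeta_k=\xi_k(\nabla f(s_k,w_k)-\ell_k)$ and

$$\tau^2=\|\widehat w-\theta_0\|^2/L+\|\omega\|_{\rm av}^2+L\|\zeta\|_{\rm av}^2.$$

**Lemma 4.3.** $\|u\|_{\rm av}\le4\tau$ *and* $\|\Phi^*u-\zeta\|_{\rm win}\le C\tau/\sqrt\beta$.

**Neural GTD as a Gradient Method with Dependent Errors.** Let $\mathcal E=n^{-1}\sum_{k<n}\mathbb E[\widehat J(\theta_k)-\widehat J(\widehat\theta)]$. The next lemma allows any dependence between the errors and the iterates.

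**Lemma 4.4.** *If $G_k=\nabla\widehat J(\theta_k)+\widehat e_k+e_k$ for $0\le k<n$, then*

$$\mathcal E\le\frac{2B^2}{\alpha n}+2\alpha\|G\|_{\rm av}^2+8B\|\widehat e\|_{\rm av}+\frac\alpha2\lceil\log_2(2n)\rceil^2\|e\|_{\rm win}^2.$$

Together these lemmas bound $\mathcal E$ in terms of $\tau$. Inequality (3) bounds $\tau$ in terms of $\mathcal E$, and the condition $\kappa\le c$ lets us solve the two inequalities.

## 5 Conclusions

Neural GTD with an unprojected, fast dual NN minimizes the MSBE globally without Bellman completeness. Its dimension-free sample complexity is optimal up to logarithms on every class $\mathcal M(p,q,A)$. We have not optimized the polynomial width requirement. Choosing $\alpha$ without knowing $p+q$, and using every transition of a trajectory, remain open.

## A Proof of Theorem 3.1

Write $\Sigma=\Phi^*\Phi=\mathbb E[\ell_k\ell_k^\top]$ and $K=\Phi\Phi^*$. Let $\mathbb E_k$ denote expectation given $\Xi_0$ and the samples before time $k$. We have $\|\nabla f\|\le1$ and $\|D\|_{\rm HS}\le2$. On $S_B$,

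$$|f|,|\widehat f|\le M,\qquad|\bar\delta|,|\widehat\delta|\le2M,\qquad|\widetilde\delta_k|\le2\bar\rho M.$$

Fix $\Xi_0$, and let $\mathsf a_0,\mathsf b_0$ be the quantities inside the expectations in (4). If $L\eta^2>1/8$, the conditional excess MSBE is at most $\frac52M^2\le20M^2L\eta^2$. Assume from now on that $L\eta^2\le1/8$.

**Factoring $D$.** By the definition of $\mathsf a_0$, every $g\in L^2(\mu)$ satisfies $\|D^*g\|\le\sqrt{\mathsf a_0}\|g\|_\mu+\Gamma\|\Phi^*g\|$. Hence $DD^*\preceq2N$, where $N=\mathsf a_0I+\Gamma^2K$. We may assume $\mathsf a_0>0$, since otherwise we can use any positive value and let it decrease to zero at the end. In the manner of Douglas [1966], set $D_0=\mathsf a_0N^{-1}D$ and $H=\Gamma^2\Phi^*N^{-1}D$. Since $\|N^{-1/2}D\|^2\le2$,

$$D=D_0+\Phi H,\qquad\|D_0\|^2\le2\mathsf a_0,\qquad\|H\|^2\le2\Gamma^2.\tag{8}$$

**Decomposing the gradient.** Define

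$$G_k'=f(s_k,w_k)\rho(a_k|s_k)(\ell_k-\gamma\ell(s_k'))+\upsilon\widehat f(s_k,\theta_k)\ell_k.$$

As $|f(s_k,w_k)|\le|\xi_k|+2\bar\rho M$, Lemma 4.1 gives $\|G\|_{\rm av}+\|G'\|_{\rm av}\le CM$ and $\|G-G'\|_{\rm av}\le CM\eta$. Moreover, $\mathbb E_kG_k'=D^*f(\cdot,w_k)+\upsilon\Sigma\theta_k$, while $\nabla\widehat J(\theta)=D^*\widehat\delta(\cdot,\theta)+\upsilon\Sigma\theta$. Substituting the definition of $u_k$ and using (8), we get $G_k=\nabla\widehat J(\theta_k)+\widehat e_k+e_k$ with

$$\begin{aligned}
\widehat e_k&=(G_k-G_k')+D^*(\bar\delta-\widehat\delta)(\cdot,\theta_k)+D_0^*u_k+H^\top\zeta_k,\\
e_k&=(G_k'-\mathbb E_kG_k')+D^*\Phi z_k+H^\top(\Phi^*u_k-\zeta_k).
\end{aligned}$$

Lemma 4.1 gives $|\bar\delta-\widehat\delta|\le2B\eta$ on $S_B$ and $\|\zeta\|_{\rm av}\le CM\eta$. By Lemmas 4.2 and 4.3,

$$\|\widehat e\|_{\rm av}\le C(\Gamma M\eta+\sqrt{\mathsf a_0}\,\tau),\qquad\|e\|_{\rm win}\le C(M+\Gamma\tau/\sqrt\beta).$$

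Lemma 4.4 now yields

$$\mathcal E\le C\Big\{\frac{B^2}{\alpha n}+\alpha M^2\log^2n+\Gamma M^2\eta+B\sqrt{\mathsf a_0}\,\tau+\kappa\tau^2\Big\}.\tag{9}$$

**Bounding $\tau$.** The definitions give

$$\omega_k=(f-\widehat f)(\cdot,w_k)+\big(\Phi\widehat w-\widehat\delta(\cdot,\widehat\theta)\big)-D(\theta_k-\widehat\theta)-(\bar\delta-\widehat\delta)(\cdot,\theta_k).$$

The first term is bounded by $\eta B'$, and the third is controlled by (3). Therefore

$$\tau^2\le C(B^2\mathsf b_0+\mathcal E+M^2L\eta^2).\tag{10}$$

Insert (10) into (9). For sufficiently small $c$, the term $C\kappa\mathcal E$ is at most $\mathcal E/4$. Also,

$$CB\sqrt{\mathsf a_0\mathcal E}\le\mathcal E/4+C^2B^2\mathsf a_0,\qquad B\sqrt{\mathsf a_0}\,M\sqrt L\eta\le B^2\mathsf a_0+M^2L\eta^2.$$

Since $\mathcal E$ is finite, rearranging gives

$$\mathcal E\le CB^2\Big\{\frac1{\alpha n}+\mathsf a_0+\sqrt{\mathsf a_0\mathsf b_0}+\kappa\mathsf b_0\Big\}+CM^2\{\alpha\log^2n+\Gamma\eta+L\eta^2\}.$$

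Because $|J-\widehat J|\le CM^2\eta$ on $S_B$, the conditional excess MSBE obeys the same bound. This bound also covers the case $L\eta^2>1/8$. Taking $\mathbb E_{\mathsf{init}}$ and applying Cauchy–Schwarz and Lemma 4.1(b) proves (5). ∎

### A.1 Proof of Lemma 4.1

(a) Let $\mathcal I$ be the set of neurons whose activation at $s$ differs between $w$ and $\theta_0$. Then $\|\nabla f(s,w)-\ell(s)\|^2=|\mathcal I|/m$. For $r\in\mathcal I$, both $|\langle w^{(r)},x_s\rangle|$ and $|\langle\theta_0^{(r)},x_s\rangle|$ are at most $\|w^{(r)}-\theta_0^{(r)}\|$. By Cauchy–Schwarz,

$$|\langle\nabla f(s,w)-\ell(s),y\rangle|\le\eta\|w-\theta_0\|\qquad\text{for }y\in\{w,\theta_0\}.\tag{11}$$

Since $f(s,w)=\langle\nabla f(s,w),w\rangle$, the choice $y=w$ proves (a).

(b) The Rademacher contraction inequality [Ledoux and Talagrand, 1991, Theorem 4.12], applied with the convex function $t^4$, gives

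$$\mathbb E\|f_0\|_\infty^4\le16\,\mathbb E\Big\|m^{-1/2}\sum_rb_r\theta_0^{(r)}\Big\|^4\le48.$$

This proves the first claim.

Let $\Delta$ be the largest deviation between the empirical measure of $(\theta_0^{(r)})_{r\le m}$ and its mean over the slabs $\{y:|\langle y,x\rangle|\le t\}$. These sets have VC dimension $\mathcal O(d)$, so $\mathbb E\Delta\le C\sqrt{d/m}$ [Vershynin, 2018, Theorem 8.3.23]. The Efron–Stein inequality gives $\operatorname{Var}\Delta\le1/m$.

For unit $x$, such a slab has probability at most $t\sqrt d$. At most $B'^2/t^2$ neurons move by more than $t$. Thus $\eta^2\le t\sqrt d+\Delta+B'^2/(mt^2)$ for all $t>0$, and balancing the terms gives

$$\eta^2\le2(dB'^2/m)^{1/3}+\Delta.$$

If $m\ge d$, then $\sqrt{d/m}\le\varepsilon^2$, and the second claim follows from Hölder's inequality. If $m<d$, it follows from $\eta\le1\le\varepsilon$.

(c) Put $R_k=\|w_k-\theta_0\|$ and suppose $R_k\le B'$. By (11) with $y=\theta_0$,

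$$\langle\nabla f(s_k,w_k),w_k-\theta_0\rangle=-\xi_k+h_k,\qquad|h_k|\le|\widetilde\delta_k(\theta_k)-f_0(s_k)|+\eta B'\le3\bar\rho M+\eta B'.$$

Consequently,

$$R_{k+1}^2\le R_k^2-2\beta\xi_k^2+2\beta\xi_kh_k+\beta^2\xi_k^2\le R_k^2-\tfrac\beta2\xi_k^2+2\beta h_k^2.$$

If $j\le n$ and $R_k\le B'$ for all $k<j$, summation gives

$$R_j^2+\frac\beta2\sum_{k<j}\xi_k^2\le36\bar\rho^2M^2L+4L\eta^2B'^2\le B'^2.$$

Both claims follow by induction. ∎

### A.2 Proof of Lemma 4.2

We have $|\chi_k|\le\bar\chi:=4\bar\rho M$ and $\mathbb E_k[\chi_k\mid s_k]=0$, and $s_k$ is independent of $z_k$. If $\mathbb E[z_kz_k^\top]\preceq\beta\bar\chi^2I$, then

$$\mathbb E[z_{k+1}z_{k+1}^\top]\preceq\beta\bar\chi^2\,\mathbb E[(I-\beta\ell_k\ell_k^\top)^2]+\beta^2\bar\chi^2\Sigma\preceq\beta\bar\chi^2(I-\beta\Sigma)+\beta^2\bar\chi^2\Sigma=\beta\bar\chi^2I.$$

So this covariance bound holds for all $k$. Write $z_{k+1}=(I-\beta\Sigma)z_k+\beta\nu_k$, where $\nu_k$ is $(\chi_k-\langle\ell_k,z_k\rangle)\ell_k$ minus its conditional mean. The $\nu_k$ are martingale differences, and

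$$\mathbb E[\nu_k\nu_k^\top]\preceq\mathbb E\big[(\chi_k^2+\langle\ell_k,z_k\rangle^2)\ell_k\ell_k^\top\big]\preceq2\bar\chi^2\Sigma.$$

Fix $t$ and let $\mathcal W_i=[i,i+t)\cap[0,n)$. Unrolling the recursion gives

$$\sum_{k\in\mathcal W_i}z_k=\sum_{j=0}^{n-1}W_{ij}(\Sigma)\nu_j,\qquad W_{ij}(x)=\beta\sum_{k\in\mathcal W_i,\,k>j}(1-\beta x)^{k-1-j}.$$

For $x\in[0,1]$, summing the geometric series gives $0\le xW_{ij}(x)\le1$. Each $k$ lies in $t$ windows, so $\sum_ixW_{ij}(x)\le t$. Hence $\sum_i(xW_{ij}(x))^2\le t$.

Using orthogonality of the $\nu_j$ and the identity $\Phi W_{ij}(\Sigma)\Sigma W_{ij}(\Sigma)\Phi^*=(KW_{ij}(K))^2$, we obtain

$$\sum_i\mathbb E\Big\|\sum_{k\in\mathcal W_i}D^*\Phi z_k\Big\|^2\le2\bar\chi^2\sum_j\operatorname{tr}\Big(D^*\sum_i(KW_{ij}(K))^2D\Big)\le8\bar\chi^2nt.\qquad∎$$

### A.3 Proof of Lemma 4.3

Since $\xi_k=\chi_k-\langle\ell_k,z_k\rangle-u_k(s_k)$, we have

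$$v_{k+1}=v_k-\beta u_k(s_k)\ell_k+\beta\zeta_k.\tag{12}$$

Expand the square and use $\langle\ell_k,v_k\rangle=u_k(s_k)-\omega_k(s_k)$ and $\beta\le1/4$:

$$\|v_{k+1}\|^2\le\|v_k\|^2-\tfrac\beta2u_k(s_k)^2+\beta\omega_k(s_k)^2+2\beta\|\zeta_k\|\|v_k\|+2\beta^2\|\zeta_k\|^2.$$

Set $X=\max_{k\le n}\|v_k\|$, $Y=\|v_0\|^2+\beta\sum_{k<n}\omega_k(s_k)^2$ and $Z=\beta\sum_{k<n}\|\zeta_k\|$. For every $j\le n$,

$$\|v_j\|^2+\frac\beta2\sum_{k<j}u_k(s_k)^2\le Y+2ZX+2Z^2\le Y+\tfrac12X^2+4Z^2.$$

Thus both $X^2$ and $\frac\beta2\sum_{k<n}u_k(s_k)^2$ are at most $2Y+8Z^2$. The functions $u_k,\omega_k$ are determined before $s_k$ is drawn, and $\mathbb E[2Y+8Z^2]\le8L\tau^2$. Therefore

$$\mathbb EX^2\le8L\tau^2,\qquad\|u\|_{\rm av}\le4\tau,\qquad\|\Phi v\|_{\rm av}\le5\tau.\tag{13}$$

For the second claim, let $\nu_k'=\Phi^*u_k-u_k(s_k)\ell_k$. These are martingale differences with $\|\nu'\|_{\rm win}\le4\tau$. By (12),

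$$\Phi^*u_k-\zeta_k=(v_k-v_{k+1})/\beta+\nu_k'.\tag{14}$$

It suffices to show that the sequence $(v_k-v_{k+1})_{0\le k<n}$ has squared window norm at most $C\beta\tau^2$.

First consider a window with $0\le i\le n-1-t$. Put $V_i=v_i-v_{i+t}$, and let $U_i$ and $N_i$ be the sums of $u_k$ and $\nu_k'+\zeta_k$ over the window. By (14), $V_i=\beta\Phi^*U_i-\beta N_i$. Taking the inner product with $V_i$ and applying Young's inequality gives

$$\|V_i\|^2\le2\beta\langle U_i,\Phi V_i\rangle_\mu+\beta^2\|N_i\|^2.$$

Summing over these $i$ and using (13),

$$\sum_i\mathbb E\|U_i\|_\mu^2\le16nt^2\tau^2,\qquad\sum_i\mathbb E\|\Phi V_i\|_\mu^2\le100n\tau^2,\qquad\sum_i\mathbb E\|N_i\|^2\le32nt\tau^2+2nt^2\tau^2/L.$$

Since $\beta t\le L$ for these windows, Cauchy–Schwarz yields $\sum_i\mathbb E\|V_i\|^2\le C\beta nt\tau^2$.

At most $2t$ other windows meet $[0,n)$. Each telescopes and contributes at most $4\mathbb EX^2\le32\beta n\tau^2$. ∎

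### A.4 Proof of Lemma 4.4

Extend the iterates by $\theta_k=\widehat\theta$ for $k<0$ and $\theta_k=\theta_n$ for $k>n$. Extend $G,e,\widehat e$ by zero. For $y\in S_B$ and $k\ne-1$, nonexpansiveness of the projection gives

$$\|\theta_{k+1}-y\|^2\le\|\theta_k-y\|^2+2\alpha\langle G_k,y-\theta_k\rangle+\alpha^2\|G_k\|^2.$$

Take $y=\theta_i$, and sum over $i\le k<i+t$ and then over $i\in\mathbb Z$. The step $k=-1$ occurs in $t$ windows. In each of them $y=\widehat\theta$, so that step adds at most $B^2$. Define

$$O_t^2=\frac1n\sum_i\mathbb E\|\theta_{i+t}-\theta_i\|^2,\qquad\theta_k^t=\frac1t\sum_{j=0}^{t-1}\theta_{k-j}.$$

We obtain

$$\frac{O_t^2}{2\alpha t}\le\frac{B^2}{2\alpha n}+\frac\alpha2\|G\|_{\rm av}^2+\frac1n\sum_{k=0}^{n-1}\mathbb E\langle G_k,\theta_k^t-\theta_k\rangle.\tag{15}$$

Let $\Delta_k=\widehat J(\theta_k)-\widehat J(\widehat\theta)\ge0$, which vanishes for $k<0$. By convexity,

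$$\sum_{k=0}^{n-1}\langle\nabla\widehat J(\theta_k),\theta_k^t-\theta_k\rangle\le\frac1t\sum_{j=0}^{t-1}\sum_{k=0}^{n-1}(\Delta_{k-j}-\Delta_k).$$

The inner sum is nonpositive for every $j$, and it equals $-\sum_{k=0}^{n-1}\Delta_k$ for $j\ge n$. Thus (15) implies

$$\frac{O_t^2}{2\alpha t}+\frac{\mathcal E}2\mathbb 1\{t\ge2n\}\le X_t:=Z+\frac1n\sum_k\mathbb E\langle e_k,\theta_k^t-\theta_k\rangle,\tag{16}$$

where $Z=B^2/(2\alpha n)+\frac\alpha2\|G\|_{\rm av}^2+2B\|\widehat e\|_{\rm av}$. In particular, $X_t\ge0$ and $X_1=Z$.

Next, $\theta_k^{2t}-\theta_k^t=\frac1{2t}\sum_{j=0}^{t-1}(\theta_{k-j-t}-\theta_{k-j})$. Exchanging sums and using Cauchy–Schwarz and (16),

$$X_{2t}-X_t=\frac1{2tn}\sum_i\mathbb E\Big\langle\sum_{k=i}^{i+t-1}e_k,\ \theta_{i-t}-\theta_i\Big\rangle\le\frac{\|e\|_{\rm win}O_t}{2\sqrt t}\le\|e\|_{\rm win}\sqrt{\alpha X_t/2}.$$

Hence $\sqrt{X_{2t}}\le\sqrt{X_t}+\|e\|_{\rm win}\sqrt{\alpha/8}$. After $Q=\lceil\log_2(2n)\rceil$ doublings, (16) gives

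$$\mathcal E\le2X_{2^Q}\le4Z+\tfrac\alpha2Q^2\|e\|_{\rm win}^2.\qquad∎$$

## B Proof of Corollary 3.1

We first compare $\mathsf a$ with its infinite-width counterpart

$$\mathsf a_\infty(\Gamma)=\sup_{\|g\|_\mu\le1}\ \inf_{\|h\|_\mu\le\Gamma}\|\mathrm TK_\infty^{1/2}g-K_\infty^{1/2}h\|_\mu^2.$$

Jensen's inequality and stationarity give $\|\mathrm P^\pi g\|_\mu^2\le\bar\rho\|g\|_\mu^2$, so $\|\mathrm T\|\le C$. The operators $\Phi$ and $K^{1/2}$ map their unit balls onto the same set. The kernel of $K$ is an average of $m$ i.i.d. kernels bounded by one, so $\mathbb E\|K-K_\infty\|_{\rm HS}^2\le1/m$. Combining these facts with $\|K^{1/2}-K_\infty^{1/2}\|^2\le\|K-K_\infty\|$ gives

$$\mathsf a(\Gamma)\le2\mathsf a_\infty(\Gamma)+C\Gamma^2m^{-1/2},\qquad\Gamma\ge1.\tag{17}$$

We always have $\mathsf a\le4$ and $\mathsf b\le C$, so $\mathsf a+\sqrt{\mathsf{ab}}\le C\sqrt{\mathsf a}$. In (i)–(iii), the width condition gives $\varepsilon\le n^{-3/4}$ and $L\varepsilon^2\le n^{-1/2}$.

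**(i)** We claim that $K_\infty$ is injective. If $K_\infty g=0$, then

$$\int g(s)\mathbb 1\{\langle y,x_s\rangle>0\}x_s\,\mu(ds)=0\quad\text{for almost every }y\in\mathbb R^d.$$

Push the finite signed measure $g(s)x_{s,d}\,\mu(ds)$ forward by $x\mapsto(x_1,\dots,x_{d-1})/x_d$, a homeomorphism from the hemisphere to $\mathbb R^{d-1}$. By the last coordinate of the display, the image vanishes on almost every affine half-space. Almost all of its one-dimensional projections are therefore zero, and so is its continuous Fourier transform. Hence $g=0$.

It follows that $K_\infty^{1/2}$ has dense range. Since $\mathrm TK_\infty^{1/2}$ is compact, approximating a finite net of the image of the unit ball shows that $\mathsf a_\infty(\Gamma)\to0$ as $\Gamma\to\infty$. For fixed $\Gamma$ we have $\kappa\to0$, so (5) and (17) give

$$\limsup_{n\to\infty}\operatorname{Exc}(\theta_{I_n})\le CB^2\sqrt{\mathsf a_\infty(\Gamma)}.$$

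Now let $\Gamma\to\infty$.

**(ii)** Take $\Gamma=1+\Lambda$. Then $\mathsf a_\infty(\Gamma)=0$, so $\sqrt{\mathsf a(\Gamma)}\le C\Gamma n^{-1/2}$ by (17). Also, $\kappa=4\Gamma n^{-1/2}\log n$. If $\kappa\le c$, apply (5). Otherwise the claim follows from $\operatorname{Exc}\le CB^2$.

**(iii)** Choose $\Gamma\ge1$ with $\mathsf a(\Gamma)+\Gamma^2/n\le2An^{-p}$. Since $n^{-p}\le\lambda$, we have $\kappa\le cn^{-p}/\lambda\le c$. Further, $\mathsf b(n/4)\le4An^{-q}$ and $n^{-p-q}\le\lambda^2$, so the three terms involving $\mathsf a,\mathsf b$ in (5) sum to at most $CA\lambda$. The remaining terms satisfy

$$\frac1{\alpha n}\le CA\lambda\log^2n,\qquad\alpha\log^2n\le\lambda,\qquad\Gamma\varepsilon+L\varepsilon^2\le\Gamma^2/n+2n\varepsilon^2\le CA\lambda.$$

**(iv)** For $\|v\|\le1$, let $w_\pm\in S_B$ be the best approximants in (7) for $\theta_\pm=\theta_0\pm Bv$. We have $2BDv=\widehat\delta(\cdot,\theta_+)-\widehat\delta(\cdot,\theta_-)$, and $h=(w_+-w_-)/(2B)$ has norm at most one. Use this $h$ in $\mathsf a(1)$, and the best approximant for $\widehat\theta$ in $\mathsf b(L)$. Lemma 4.1 gives

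$$\mathsf a(1)+\mathsf b(L)\le C(\mathsf c_{\mathsf{nn}}/B^2+\varepsilon^2+1/L).$$

The choice of $L$ ensures $\beta\in[1/n,1/4]$, $\varepsilon\le1/L$ and $\beta\le1/L$. Apply (5) with $\Gamma=1$ and $\kappa=c$. ∎

## C Proof of Theorem 3.2

We use on-policy problems with at most $2n+1$ states, encoded by distinct coordinate vectors. Write $\|g\|_2^2=\sum_sg(s)^2$, and regard $J$ also as a functional of $g=f(\cdot,\theta)$.

**The NN class.** Let $\mathcal G_1$ be the event that, for each state and each sign, at least $m/8$ neurons with that sign $b_r$ are active at initialization. For $C_0$ large enough, Hoeffding's inequality gives $\mathbb P(\mathcal G_1^c)\le2|\mathsf S|e^{-m/32}\le n^{-2}$. Since $\mathbb E\|f_0\|_2^2=|\mathsf S|/(2d)\le1/2$, the event $\mathcal G=\mathcal G_1\cap\{\|f_0\|_2\le2\}$ has probability at least $1/2$.

Different states use disjoint coordinates of $\theta$. Thus $\|\Phi v\|_2\le\|v\|$ and $\|f(\cdot,\theta)-f_0\|_2\le\|\theta-\theta_0\|$. On $\mathcal G_1$, every $g$ equals $\Phi h$ for some $h$ with $\|h\|\le2\|g\|_2$. On the same event, we can change $f(s,\cdot)$ by any amount $y$, at squared parameter cost at most $8y^2$, by raising equally the active neurons with $b_r=\operatorname{sign}y$. Hence, on $\mathcal G$,

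$$\{g:\|g\|_2\le1/(1-\gamma)\}\subseteq\{f(\cdot,\theta):\theta\in S_B\}\subseteq\{g:\|g\|_2\le B+2\}.\tag{18}$$

It suffices to lower bound the Bayes risk for each fixed $\Xi_0\in\mathcal G$, under a prior that does not depend on $\Xi_0$.

**Known policies.** The constructions below have two action types, whose probabilities are rational and hidden from the estimator. To make the policy known, let it be uniform on $N'$ labels, with $N'$ a common multiple of the denominators. At each state, assign types to labels uniformly at random in the required proportions. This preserves $\mu,\mathrm r,\mathrm P^\pi$. Up to total variation $\mathcal O(n^2/N')$, it only adds independent uniform labels to the data. We take $N'$ large enough that this error is negligible.

### C.1 The case $p+q\ge1$

Take $N=\lceil\sqrt n\rceil$ states with uniform transitions. The action is $a\in\{-1,1\}$ and the reward is $a$. Its means $\mathrm r(s)$ are drawn independently and uniformly from $\{\pm\sigma\}$, where $\sigma=1/(4\lceil n^{1/4}\rceil)$. Then $\|\mathrm r\|_2\le1$, and $\mathrm T$ is symmetric with eigenvalues $1$ and $1-\gamma$.

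On $\mathcal G_1$, each $Dv$ equals $\Phi h$ with $\|h\|\le2\|v\|$, and $\widehat\delta(\cdot,\widehat\theta)=\Phi w$ with $\|w-\theta_0\|\le2(2\|f_0\|_2+B+1)$. Outside $\mathcal G_1$, use $h=0$ and $w=\theta_0$ in (4). It follows that $\mathsf a(2)$ and $\mathsf b(n)$ are at most an absolute constant times $1/n$. So the problem lies in $\mathcal M(1,1,A_0)\subseteq\mathcal M(p,q,A_0)$.

The unconstrained minimizer of $J$ is $(\mathrm T^2+\upsilon I)^{-1}\mathrm T\mathrm r$, and it is feasible by (18). For an output $g$, put $\widetilde{\mathrm r}=\mathrm T^{-1}(\mathrm T^2+\upsilon I)g$. Diagonalizing $\mathrm T$ gives

$$J(g)-\min J\ge\tfrac14(1-\gamma)^2\|\widetilde{\mathrm r}-\mathrm r\|_\mu^2.$$

Flipping one sign of $\mathrm r$ changes the law of the data by Kullback–Leibler divergence at most $3n\sigma^2/N\le3/16$. By Pinsker's inequality, any estimate of that sign errs with probability at least $1/4$. Therefore $\mathbb E\|\widetilde{\mathrm r}-\mathrm r\|_\mu^2\ge\sigma^2/4$, which is of order $n^{-1/2}$.

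### C.2 The case $p+q<1$

**Construction.** Set

$$N=\lceil n^{1-q}\rceil,\qquad\sigma=n^{-(p-q)/2},\qquad Q=\lceil\log n\rceil,\qquad y_0=1/(10Q^2).$$

There is a special state $\star$, and there are $n$ blocks $\{(i,1),(i,2)\}$. The unknown parameters are integers $X_1,\dots,X_N\in[-Q,Q]$. Let $y_i=y_0(1+4X_i^2)\le1/2$ for $i\le N$, and $y_i=1/2$ otherwise. Define a distribution $\nu$ by

$$\nu(i,1)=y_i/n,\qquad\nu(i,2)=(1-y_i)/n.$$

The action is $a\in\{0,1\}$ and the reward is $a$. Its mean is $\mathrm r(i,1)=y_0/y_i$ for $i\le N$, and zero at all other states. After action $a$, the chain moves to $\star$ with probability $\sigma a$, and otherwise draws its next state from $\nu$.

Define

$$F=\sum_s\nu(s)\mathrm r(s)=\frac{Ny_0}n,\qquad\phi=\frac1F\sum_s\nu(s)\mathrm r(s)^2=\frac1N\sum_{i\le N}\frac1{1+4X_i^2}.$$

The stationary distribution is $\mu=(\nu+\sigma F\delta_\star)/(1+\sigma F)$, and $F$ does not depend on the $X_i$.

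We have $\max_s\nu(s)\le1/n$ and $\|\mathrm r\|_\mu^2\le2n^{-q}$, so

$$\|\mathrm P^\pi g\|_\mu\le(n^{-1/2}+\sigma\|\mathrm r\|_\mu)\|g\|_2\le3n^{-p/2}\|g\|_2.$$

Taking $\Gamma=1$, $h=v$ and $w=\widehat\theta$ in (4) shows that every such problem lies in $\mathcal M(p,q,A_0)$.

**Reduction to estimating $\phi$.** For a scalar $v$, direct computation gives

$$J(v\mathbb 1_\star)=\frac F{2(1+\sigma F)}\big\{\phi(1+\gamma\sigma v)^2+(1+\upsilon)\sigma v^2\big\}.$$

This quadratic has second derivative at least $\sigma F/2$. Its minimizer is

$$v(\phi)=-\frac{\gamma\phi}{1+\upsilon+\gamma^2\sigma\phi},\qquad\text{with }|v(\phi)|\le1\text{ and }v'(\phi)\le-2\gamma/9\text{ on }[0,1].$$

By (18), $v(\phi)\mathbb 1_\star$ is feasible.

Every feasible $g$ satisfies $\|g-g(\star)\mathbb 1_\star\|_\mu\le(B+2)/\sqrt n$. The expected TD error of $g(\star)\mathbb 1_\star$ has norm at most $CBn^{-q/2}$, and $\|\mathrm T\|\le2$. Expanding the squares in (2) gives $|J(g)-J(g(\star)\mathbb 1_\star)|\le CB^2n^{-(1+q)/2}$. Therefore

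$$J(g)-\min_{S_B}J\ge\frac{\sigma F}4\big(g(\star)-v(\phi)\big)^2-CB^2n^{-(1+q)/2}.\tag{19}$$

**Two priors.** Let $P_x=4^{-Q}\binom{2Q}{Q+x}$ for $|x|\le Q$. A finite difference of order $2Q$ annihilates polynomials of lower degree, so

$$\sum_x(-1)^xP_x\,x^j=0,\qquad0\le j<2Q.\tag{20}$$

Under the first prior, the $X_i$ are i.i.d. from $P$ conditioned on being even. Under the second, they are conditioned on being odd. By (20), each parity has probability $1/2$, and polynomials in $y_i$ of degree less than $Q$ have equal means under the two priors.

The means of $\phi$, however, differ by

$$2\sum_x\frac{(-1)^xP_x}{1+4x^2}\ge2\Big(P_0-\frac25P_1\Big)\ge\frac65P_0\ge\frac3{5\sqrt Q}.$$

Here we used the alternating series bound and $P_0\ge1/(2\sqrt Q)$. By Chebyshev's inequality, $\phi$ lies within $1/(10\sqrt Q)$ of its mean with probability at least $1-25Q/N\ge7/8$ for large $n$. On these events, the values of $v(\phi)$ under the two priors lie in two intervals at distance at least $\gamma/(12\sqrt Q)$.

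**Indistinguishability.** For $s$ in block $i$, both $\nu(s)$ and $\nu(s)\Pi(a|s)$ are affine in $y_i$. Under either sampling scheme, the likelihood of a data set is therefore a product of polynomials in the individual $y_i$. The degree in $y_i$ is at most the number of observed states in block $i$. Thus the two mixtures give equal probability to every data set in which each block appears fewer than $Q$ times.

At most $2n$ states are observed. Given the past, each falls in a specified block with probability at most $1/n$. The total variation distance between the mixtures is therefore at most

$$n\binom{2n}Qn^{-Q}\le n2^Q/Q!\le1/4$$

for large $n$.

Choose one of the priors uniformly at random. The test that selects the interval nearer to the output value $g(\star)$ errs with probability at least $3/8$. Hence $|g(\star)-v(\phi)|\ge\gamma/(24\sqrt Q)$ with probability at least $1/4$. On this event, $\sigma F\ge n^{-(p+q)/2}/(10Q^2)$ shows that the first term of (19) is at least a constant times $\gamma^2n^{-(p+q)/2}/\log^3n$. Since $p<1$, the second term is of smaller order. The excess is nonnegative outside this event, which completes the proof. ∎
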